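# Where Sama's Derivative Differs from the Peano Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** For ℓ-stable functions, we compare Sama's contingent derivative of the Clarke subdifferential with the interval between the second-order Peano derivatives. In a separable Banach space the two coincide, in all directions, outside a σ-directionally porous set. A separable space has a bump function with Lipschitz derivative if and only if each of its σ-directionally porous subsets lies in the exceptional set of a single function. In $\mathbb R^n$ this yields a characterization of σ-porous sets by two optimality conditions.

*Key words and phrases.* ℓ-stable function, Clarke subdifferential, contingent derivative, Peano derivative, σ-porous set, smooth bump function.

## 1. Introduction and preliminaries

Second-order optimality conditions for functions less smooth than $C^{1,1}$ have been developed in two ways. Sama [13] differentiates the Clarke subdifferential, while Bednařík and Pastor [1] use the lower Peano derivative. Pastor [11] proved that both approaches apply to the same functions. He also constructed a function with a minimizer that is detected by the second approach but not by the first. We determine how large the set of points at which the two derivatives differ can be.

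Let $X\neq\{0\}$ be a real Banach space. The closed ball, the open ball and the sphere with center $x$ and radius $r$ are denoted by $B(x;r)$, $U(x;r)$ and $S(x;r)$. Here $C^{1,1}$ means Fréchet differentiable with a *globally* Lipschitz derivative. A *bump* is a nonzero function with bounded support.

We write $\partial f$ for the Clarke subdifferential and use the following facts from [3, Chapter 2], valid where $f$ is locally Lipschitz.

- The set $\langle\partial f(y),h\rangle$ is the interval $[-f^\circ(y;-h),f^\circ(y;h)]$, and $f^\circ(\cdot;h)$ is upper semicontinuous. This interval contains the directional derivative whenever that exists.
- The mean value theorem holds: $f(b)-f(a)\in\langle\partial f(y),b-a\rangle$ for some $y$ in the open segment $(a,b)$.

**Definition 1.1.** [13] A function $f\colon X\to\mathbb R$ belongs to $\mathcal F(x)$ if it is Lipschitz near $x$, the set $\partial f(x)$ is a singleton $\{f'(x)\}$, and there is $M>0$ such that
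$$\|y^*-f'(x)\|\le M\|y-x\|$$
for all $y$ near $x$ and all $y^*\in\partial f(y)$.

The function $f$ is *ℓ-stable* at $x$ if its lower Dini derivatives satisfy $|f^\ell(y;h)-f^\ell(x;h)|\le M\|y-x\|$ for some $M$, all $y$ near $x$ and all unit vectors $h$.

**Theorem 1.2.** [11, Theorem 2.2] *A function continuous near $x$ is ℓ-stable at $x$ if and only if it belongs to $\mathcal F(x)$.*

For $f\in\mathcal F(x)$ put
$$R(x,k)=f(x+k)-f(x)-\langle f'(x),k\rangle .$$
The *Peano derivatives* $f^\ell_P(x;h)$ and $f^u_P(x;h)$ are the lower and upper limits of $2R(x,th)/t^2$ as $t\downarrow0$. *Sama's derivative* $D_cf(x;h)$ is the set of all limits
$$\lim_{n\to\infty}\frac{\langle y_n^*-f'(x),h\rangle}{t_n},\qquad t_n\downarrow0,\quad h_n\to h,\quad y_n^*\in\partial f(x+t_nh_n).$$
In the notation of [11, 13], this is the contingent derivative $D_c\langle\partial f,h\rangle(x,\langle f'(x),h\rangle)(h)$. Both objects are positively 2-homogeneous in $h$.

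**Definition 1.3.** For an arbitrary $f\colon X\to\mathbb R$, let $N(f)$ be the set of all $x$ such that $f\in\mathcal F(x)$ and
$$D_cf(x;h)\ne[f^\ell_P(x;h),f^u_P(x;h)]\quad\text{for some }h\in X .$$

**Definition 1.4.** A set $A$ is *porous at $x$ in the direction $h$* if
$$\limsup_{t\downarrow0}\frac{\operatorname{dist}(x+th,A)}{t}>0 .$$
By $p(A)$ we denote the set of points of $A$ at which $A$ is porous in some direction. The set $A$ is *directionally porous* if $p(A)=A$. A countable union of such sets is *σ-directionally porous*.

In $\mathbb R^n$ these are the usual porous and σ-porous sets. In separable spaces, σ-directionally porous sets are meager and Gauss null; see [10, 12]. Our main result is the following.

**Theorem 1.5.** *Let $X$ be a separable Banach space.*

(a) *For every $f\colon X\to\mathbb R$, the set $N(f)$ is σ-directionally porous.*

(b) *If $X$ has a $C^{1,1}$ bump, then every σ-directionally porous set is contained in $N(f)$ for some $f\in C^{1,1}$.*

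(c) *If $X$ has no $C^{1,1}$ bump, then there is a σ-directionally porous set that is contained in $N(f)$ for no function $f\colon X\to\mathbb R$.*

A $C^{1,1}$ bump exists exactly when $X$ has an equivalent norm with modulus of smoothness of power type 2 [7; 4, Chapter V]. Thus (b) applies to $\mathbb R^n$, $\ell_2$ and $L_p[0,1]$ for $2\le p<\infty$. Part (c) applies to $c_0$, $C[0,1]$ and $L_p[0,1]$ for $1\le p<2$. The theorem concerns sets *contained* in some $N(f)$. Theorem 3.2 realizes many sets exactly, but we do not describe all sets of the form $N(f)$.

To our knowledge, $N(f)$ has not been studied before. In $\mathbb R^n$, Stepanov's differentiability theorem shows that it is Lebesgue null. Part (a) cannot be obtained from twice differentiability. Indeed, a $C^{1,1}$ function on the line can fail to be twice differentiable on any given null set [14], and there are null sets that are not σ-porous [15].

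The closest results in spirit are the first-order theorems of Evans and Humke [6] on unilateral derivates, and of Preiss and Zajíček [12] and Zajíček [16] on directional derivatives in Banach spaces. Our proof of (a) follows their method of splitting the exceptional set into countably many pieces with uniform estimates. The model for a converse such as (b) is the work of Dolzhenko [5] and Kolesnikov [8] on cluster sets.

## 2. Separable spaces

In this section we prove Theorem 1.5(a). The first lemma is an interval form of [11, Propositions 3.3 and 3.8].

**Lemma 2.1.** *If $f\in\mathcal F(x)$, then $D_cf(x;h)$ is a compact interval containing $[f^\ell_P(x;h),f^u_P(x;h)]$.*

*Proof.* For small $\delta>0$, let $I_\delta$ be the set of quotients $\langle y^*-f'(x),h\rangle/t$ with $0<t<\delta$, $\|k-h\|<\delta$ and $y^*\in\partial f(x+tk)$. It is bounded. It is also a union of intervals $[a(t,k),b(t,k)]$, where $a$ is lower and $b$ is upper semicontinuous on a connected set. If a number $\gamma$ is not in $I_\delta$, then the disjoint open sets $\{a>\gamma\}$ and $\{b<\gamma\}$ cover that connected set, so one of them is empty. Hence $I_\delta$ is an interval, and so is $D_cf(x;h)=\bigcap_\delta\overline{I_\delta}$.

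The function $\varphi(t)=R(x,th)$ satisfies $\varphi'(t)/t\in I_\delta$ for almost all $t<\delta$. Integration gives $2\varphi(t)/t^2\in\overline{I_\delta}$. □

We write $f^\ell_c(x;h)=\min D_cf(x;h)$. Let $N^-(f)$ be the set of those $x$ with $f\in\mathcal F(x)$ at which $f^\ell_c(x;h)<f^\ell_P(x;h)$ for some $h$. By Lemma 2.1,
$$N(f)=N^-(f)\cup N^-(-f).$$

For $m\in\mathbb N$, let $C_m$ be the set of points $z$ such that $f$ is locally Lipschitz on $U(z;1/m)$, $\partial f(z)=\{f'(z)\}$, and
$$\|y^*-f'(z)\|\le m\|y-z\|\quad\text{whenever } y\in U(z;1/m),\ y^*\in\partial f(y). \tag{2.1}$$
The union of these sets is $\{z; f\in\mathcal F(z)\}$. The map $f'$ is $m$-Lipschitz on subsets of $C_m$ of diameter less than $1/m$. Consequently (2.1) passes to limits, and $C_m$ is closed. By the mean value theorem,
$$|R(z,k)-R(z,k')|\le m\max\{\|k\|,\|k'\|\}\,\|k-k'\| \tag{2.2}$$
for $z\in C_m$ and $\|k\|,\|k'\|<1/m$.

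**Lemma 2.2.** *Let $X$ be separable. Then $N^-(f)$ is the union of countably many sets $A$ with the following properties. The set $\overline A$ lies in some $C_m$, and for every $x\in A$ there are a unit vector $h$ and numbers $\beta\in\mathbb R$, $\delta>0$ such that*
$$f^\ell_c(x;h)<\beta,\qquad R(z,sh)\ge\beta s^2/2\quad\text{for all }z\in\overline A,\ 0<s<\delta. \tag{2.3}$$

*Proof.* Let $Q$ be a countable dense subset of the unit sphere. For $m\in\mathbb N$, $v\in Q$ and rational numbers $\gamma$ and $\delta\in(0,1/m)$, the set
$$F(m,v,\gamma,\delta)=\{z\in C_m;\ R(z,sv)\ge\gamma s^2/2\text{ for }0<s<\delta\}$$
is closed.

Let $x\in N^-(f)\cap C_m$. Choose a unit vector $h$ and rationals $\beta,\gamma$ with
$$f^\ell_c(x;h)<\beta<\gamma<f^\ell_P(x;h).$$
By (2.2), the function $f^\ell_P(x;\cdot)$ is continuous. So there is $v\in Q$ with $f^\ell_P(x;v)>\gamma$ and $2m\|v-h\|<\gamma-\beta$. Then $x\in F(m,v,\gamma,\delta)$ for some $\delta$. By (2.2) again, $R(z,sh)\ge\beta s^2/2$ for all $z$ in this set and all $s\in(0,\delta)$. It remains to group the points $x$ according to $(m,v,\gamma,\delta)$. □

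**Theorem 2.3.** *If $X$ is separable, then $N(f)$ is σ-directionally porous for every $f\colon X\to\mathbb R$.*

*Proof.* Let $A,m,x,h,\beta$ be as in Lemma 2.2. It suffices to show that $A$ is porous at $x$ in the direction $h$. We may assume that $x=0$ and $f'(0)=0$. Suppose, for a contradiction, that
$$\operatorname{dist}(th,A)=o(t)\quad\text{as }t\downarrow0. \tag{2.4}$$

*Step 1.* The function $z\mapsto\langle f'(z),h\rangle$ is $m$-Lipschitz on $A\cap U(0;1/(2m))$. Extend it to an $m$-Lipschitz function $\psi$ on $X$. Comparison with nearby points of $A$, using (2.1), gives
$$|\langle y^*,h\rangle-\psi(y)|\le2m\operatorname{dist}(y,A) \tag{2.5}$$
for $y$ near $0$ and $y^*\in\partial f(y)$.

Choose sequences $t_n$, $h_n$, $y_n^*$ that realize $f^\ell_c(0;h)$. The functions $q_n(s)=\psi(t_nsh)/t_n$ are $m$-Lipschitz on $[0,2]$ and vanish at $0$. After passing to a subsequence, they converge uniformly to a Lipschitz function $q$. By (2.4) and (2.5),
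$$q(0)=0,\qquad q(1)=f^\ell_c(0;h)<\beta. \tag{2.6}$$

*Step 2.* Fix $s,r\in(0,1)$ and choose $z_n\in A$ with $\|z_n-t_nsh\|=o(t_n)$. By (2.4), we have $\operatorname{dist}(z_n+t_n\sigma h,A)=o(t_n)$ uniformly in $\sigma\in[0,1]$. Integrating the derivative of $f$ along this segment and using (2.5), we obtain
$$\frac{R(z_n,t_nrh)}{t_n^2}\longrightarrow\int_0^r\bigl(q(s+\sigma)-q(s)\bigr)\,d\sigma .$$
By (2.3), the integral is at least $\beta r^2/2$. Letting $r\downarrow0$, we see that $q'(s)\ge\beta$ at every point $s\in(0,1)$ of differentiability. Therefore $q(1)\ge\beta$, contrary to (2.6). □

A single directionally porous set $A$ can be covered in any Banach space, because $A\subset p(\overline A)$.

**Proposition 2.4.** *Let $F\subset X$ be nonempty and closed, and let $d=\operatorname{dist}(\cdot,F)$. Put $f=d^2\sin^2(\pi\log_2d)$ off $F$ and $f=0$ on $F$. Then $p(F)\subset N^-(f)$.*

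*Proof.* The function $f$ is locally Lipschitz, and there is a constant $C$ with $\|y^*\|\le Cd(y)$ for $y^*\in\partial f(y)$. So for $x\in F$ we have $f\in\mathcal F(x)$, $f'(x)=0$ and $f^\ell_P(x;\cdot)\ge0$.

Suppose that $\theta>0$ and $d(x+th)\ge\theta t$ for arbitrarily small $t$. For such a $t$, choose an integer $i$ with $2^i\le d(x+th)<2^{i+1}$. There are $0<t_1<t_2\le t$ with $d(x+t_1h)=2^{i-1/2}$ and $d(x+t_2h)=2^i$. Between these points $f$ falls from $2^{2i-1}>\theta^2t^2/8$ to $0$. The mean value theorem gives $f^\ell_c(x;h)\le-\theta^2/8$. □

Thus in every separable space the sets $N(f)$ generate exactly the σ-ideal of σ-directionally porous sets. The next two sections decide when one function can handle countably many porous sets at once.

## 3. Spaces with a smooth bump

We call $g\in C^{1,1}$ *regular* at $x$ if the limit
$$g''(x;h)=\lim_{t\downarrow0}\frac{\langle g'(x+th)-g'(x),h\rangle}{t}$$
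exists for every $h$. Since $g'$ is Lipschitz, we then have $D_cg(x;h)=\{g''(x;h)\}$, and so $x\notin N(g)$.

The next lemma combines two known devices: Kryštof's proof of the Ilmanen insertion lemma [9], and smoothing by an infinite convolution, as in [7].

**Lemma 3.1.** *Let $X$ be separable with a $C^{1,1}$ bump. There is $M>0$ such that for all $A\subset X$ and $r>0$ there is an everywhere regular $C^{1,1}$ function $\chi\colon X\to[0,1]$ satisfying*
$$\chi=1\text{ on }A,\qquad\chi=0\text{ on }\{\operatorname{dist}(\cdot,A)\ge r\},\qquad\|\chi'\|\le M/r,\qquad\operatorname{Lip}\chi'\le M/r^2 .$$

*Proof.* We may assume that $r=1$ and $A\ne\emptyset$. Write $\Delta_hg=g(\cdot+h)+g(\cdot-h)-2g$. The given bump yields a function $b\colon X\to[0,1]$ with $b(0)=1$, vanishing outside $U(0;1/8)$, such that $|\Delta_hb|\le L\|h\|^2$ for some $L$. Put
$$g_1=\sup_{\operatorname{dist}(a,A)\le1/4}b(\cdot-a),\qquad g_2=1-\sup_{\operatorname{dist}(a,A)\ge3/4}b(\cdot-a),$$
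where an empty supremum is $0$. Then $0\le g_1\le g_2\le1$, $\Delta_hg_1\ge-L\|h\|^2$ and $\Delta_hg_2\le L\|h\|^2$.

Let $g$ be the supremum of all functions $\varphi\le g_2$ that satisfy $\Delta_h\varphi\ge-L\|h\|^2$ for every $h$. Then $g$ is itself such a function, and $g\ge g_1$. For fixed $h$, the function $\frac12(g(\cdot+h)+g(\cdot-h)-L\|h\|^2)$ is another one, so it is at most $g$. Hence $|\Delta_hg|\le L\|h\|^2$.

Summing first differences along a line gives
$$|g(y+h)-g(y)|\le1/n+nL\|h\|^2\quad\text{for all }n\in\mathbb N.$$
So $g$ is Lipschitz, with a constant depending only on $L$. Mollification and polarization on finite-dimensional affine subspaces now show that $g\in C^{1,1}$ and $\operatorname{Lip}g'\le2L$.

Let $(e_i)_{i\ge1}$ be dense in the unit sphere. Let $\tau_i$ be independent random variables with smooth densities and $|\tau_i|\le2^{-i-2}$. The function
$$\chi(y)=\mathbb E\,g\Bigl(y+\sum_i\tau_ie_i\Bigr)$$
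has the required values and bounds. For each $h$, the Lipschitz function $\langle\chi'(\cdot),h\rangle$ is smooth along every line parallel to some $e_i$. By density it has directional derivatives in all directions at every point. Thus $\chi$ is regular. □

The following theorem contains Theorem 1.5(b).

**Theorem 3.2.** *Let $X$ be separable with a $C^{1,1}$ bump, and let $F_1,F_2,\dots$ be nonempty closed sets. There is $f\in C^{1,1}$ with*
$$N(f)=N^-(f)=\bigcup_kp(F_k),$$
*and $f$ is regular at all other points.*

The difficulty is that oscillations built for different sets might mask each other. We therefore use nonnegative oscillations that vanish on common hyperplanes.

*Proof. Step 1: the construction.* Fix $v\in X$ and $\xi\in X^*$ with $\|v\|=\|\xi\|=\xi(v)=1$, and put $d_k=\operatorname{dist}(\cdot,F_k)$. For $j\ge1$, let $\chi_{k,j}$ be given by Lemma 3.1 with
$$A=\{2^{-j}\le d_k\le2^{-j+2}\},\qquad r=2^{-j-1}.$$
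Define
$$T_{k,j}=4^{-j}\chi_{k,j}\sin^2(80\pi2^j\xi),\qquad g_k=\sum_{j\ge1}T_{k,j},\qquad f=\sum_{k\ge1}\frac{g_k}{k!}.$$

There is a constant $C$ with $\|T_{k,j}'\|\le C2^{-j}$ and $\operatorname{Lip}T_{k,j}'\le C$. Both $T_{k,j}$ and $T'_{k,j}$ vanish at $y$ unless
$$2^{-j-1}<d_k(y)<2^{-j+3}. \tag{3.1}$$
For given $k$ and $y$, at most four indices $j$ satisfy (3.1). Hence
$$\|g_k'\|\le8C\min\{d_k,1\},\qquad\operatorname{Lip}g_k'\le8C, \tag{3.2}$$
and $f\in C^{1,1}$.

Off $F_k$ the sum defining $g_k$ is locally finite, so $g_k$ is regular there. At $x\in F_k\setminus p(F_k)$, estimate (3.2) gives $g_k'(x+th)=o(t)$ for every $h$, so $g_k$ is regular at $x$ as well. The derivatives of the tails of the series for $f$ have Lipschitz constants tending to $0$. Therefore $f$ is regular outside $\bigcup_kp(F_k)$.

*Step 2: splitting $f$ at a porosity point.* Let $x\in p(F_{k_0})$. Take a unit vector $h_0$ with
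$$\theta_0=\limsup_{t\downarrow0}d_{k_0}(x+th_0)/t>0.$$
Choose $K\ge k_0$ so large that
$$\varepsilon:=8C\sum_{k>K}\frac1{k!}<\frac{\theta_0^2}{300\,K!}.$$
Let $I=\{k\le K;\ x\in F_k\}$. Write $f=f_1+f_2+f_3$, where $f_1$ collects the terms with $k\in I$, $f_2$ the other terms with $k\le K$, and $f_3$ the terms with $k>K$.

We have $f_1\ge0$, $f_1(x)=0$ and $f_1'(x)=0$. The function $f_2$ is regular at $x$, and $\operatorname{Lip}f_3'\le\varepsilon$. Consequently
$$f^\ell_P(x;h)\ge f_2''(x;h)-\varepsilon\|h\|^2\quad\text{for all }h\in X. \tag{3.3}$$
We shall find a unit vector $h$ with
$$f^\ell_c(x;h)<f_2''(x;h)-2\varepsilon. \tag{3.4}$$
This will prove that $x\in N^-(f)$.

*Step 3: a point at which $f_1$ is large.* Put $Y=\operatorname{span}\{v,h_0\}$, $d=\max_{k\in I}d_k$ and
$$\theta=\limsup_{Y\ni z\to0}\frac{d(x+z)}{\|z\|}\in[\theta_0,1].$$
There are $z\in Y$ with $t=\|z\|>0$ arbitrarily small such that
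$$d(x+z)\ge\tfrac34\theta t,\qquad d(x+z')\le2\theta\|z'\|\quad\text{for }z'\in Y,\ \|z'\|\le3t. \tag{3.5}$$
Choose $k\in I$ with $d_k(x+z)=d(x+z)=:D$. Choose $j$ with $2^{-j}\le2D/3<2^{-j+1}$; for small $t$ we have $j\ge1$. Take $\sigma=\pm1$ with $\sigma\xi(z)\ge0$, and consider the segment
$$J=\{z+\sigma sv;\ \theta t/8\le s\le\theta t/4\}.$$

For $z'\in J$ we have $|d_k(x+z')-D|\le D/3$, and so $\chi_{k,j}(x+z')=1$. The period $2^{-j}/80$ of $\sin^2(80\pi2^j\,\cdot)$ is less than the length $\theta t/8$ of $\xi(J)$. Thus $T_{k,j}(x+z_1)=4^{-j}$ for some $z_1\in J$. Since all terms are nonnegative and $2^{-j}>D/3\ge\theta t/4$, we get
$$f_1(x+z_1)\ge\frac{\theta^2t^2}{16\,K!},\qquad|\xi(z_1)|\ge\frac{\theta t}8,\qquad\|z_1\|\le\frac{5t}4. \tag{3.6}$$

*Step 4: a zero of $f_1$ further along the ray.* For $1\le\rho\le2$, inequality (3.5) gives $d(x+\rho z_1)\le5\theta t$. Let $i_0$ be the least integer with $2^{-i_0}<10\theta t$. By (3.1), all terms $T_{l,i}$ with $l\in I$ and $i<i_0$ vanish at $x+\rho z_1$.

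Since $2^{-i_0}/80<|\xi(z_1)|$, there is $\rho_1\in[1,2]$ for which $80\cdot2^{i_0}\xi(x+\rho_1z_1)$ is an integer. At this point the terms with $i\ge i_0$ vanish too. Hence $f_1(x+\rho_1z_1)=0$.

By (3.6) and the mean value theorem, some $y=\rho z_1$ with $1<\rho<2$ satisfies
$$\langle f_1'(x+y),y\rangle\le-\frac{\theta^2t^2}{16\,K!}\le-\frac{\theta_0^2}{100\,K!}\|y\|^2 .$$
Such vectors $y\ne0$ exist arbitrarily close to $0$ in the finite-dimensional space $Y$. Along a suitable sequence their directions converge to a unit vector $h$. As $f_1'$ is Lipschitz and $f_1'(x)=0$, we obtain
$$(f_1)^\ell_c(x;h)\le-\frac{\theta_0^2}{100\,K!}<-3\varepsilon .$$
Adding $f_2$ and $f_3$ gives (3.4). □

## 4. Spaces without a smooth bump

In this section $X$ is separable and has no $C^{1,1}$ bump. In particular, it is infinite-dimensional. We use a minimum principle of a kind that goes back to Bonic and Frampton [2].

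**Lemma 4.1.** *Let $Z\subset X$ be a closed affine subspace of finite codimension, and let $V\subset Z$ be nonempty, bounded and relatively open. If $g$ has a Lipschitz derivative on a convex neighbourhood of $\overline V$ in $Z$, then $\inf_Vg\ge\inf_{\partial V}g$, where the boundary is taken in $Z$.*

*Proof.* Suppose that $g(z_0)<a<\inf_{\partial V}g$ for some $z_0\in V$. Take $\varphi\in C^\infty(\mathbb R)$ with compact support in $(-\infty,a)$ and $\varphi(g(z_0))=1$. Extend $\varphi\circ g$ by zero outside $V$. The resulting function vanishes near every point of $\partial V$, and its derivative is locally Lipschitz with a common constant. So it is a $C^{1,1}$ bump on $Z$. Multiplying it by a smooth bump on a finite-dimensional complement gives a $C^{1,1}$ bump on $X$, a contradiction. □

**Theorem 4.2.** *There is a σ-directionally porous set $E\subset X$ such that $E\not\subset N(f)$ for every $f\colon X\to\mathbb R$.*

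One part of $E$ will force $f$ to be smooth along many subspaces of finite codimension. The minimum principle on these subspaces will then rule out a discrepancy at some point of another part.

*Proof. Step 1: the set $E$.* By induction choose points $c_j$ and numbers $\rho_j>0$, and put $r_j=\rho_j/(j+1)$, so that:

- every tail of $(c_j)$ is dense in $X$;
- $\rho_{j+1}\le r_j/2$;
- $B(c_j;2\rho_j)$ misses the spheres $S(c_i;r_i)$, $S(c_i;\rho_i)$ and $S(c_i;2\rho_i)$ for all $i<j$.

This is possible because a finite union of spheres is closed and nowhere dense. Define
$$G_0=X\setminus\bigcup_{j\ge1}U(c_j;r_j),\qquad G_n=X\setminus\bigcup_{j>n}U(c_j;\rho_j)\quad(n\ge1),\qquad E=\bigcup_{n\ge0}p(G_n).$$
The set $E$ is σ-directionally porous.

Fix $n\ge0$, and denote by $U_j$, $j>n$, the balls removed in the definition of $G_n$. Their closures are pairwise disjoint or nested. Also $\partial U_{n+1}\subset G_n$, so $G_n\neq\emptyset$.

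*Claim.* Every open set $W$ that meets $G_n$ contains a ball $B(c_j;3\rho_j)$, $j>n$, such that $B(c_j;2\rho_j)$ misses $\overline{U_i}$ for $n<i<j$. For this $j$, the spheres $\partial U_j$ and $S(c_j;2\rho_j)$ lie in $G_n$.

To see this, take $x\in G_n$ with $U(x;2\eta)\subset W$, and take $J>n$ with $4\rho_J<\eta$. The maximal balls among $\overline{U_{n+1}},\dots,\overline{U_J}$ are disjoint, and none of them contains $U(x;\eta)$. By connectedness they do not cover $U(x;\eta)$. So some $c_l$ with $l>J$ lies in $U(x;\eta)$ outside them.

Let $j>n$ be the least index with $c_l\in U_j$. Then $j>J$, and $B(c_j;3\rho_j)\subset W$. For $n<i<j$, the ball $B(c_j;2\rho_j)$ misses $\partial U_i$ and contains $c_l\notin U_i$, so it misses $\overline{U_i}$. The later balls miss the spheres centered at $c_j$ by construction. This proves the claim.

Fix a unit vector $v$. The points $x\in G_n$ with $\operatorname{dist}(x+tv,G_n)>t/2$ for arbitrarily small $t>0$ form a $G_\delta$ subset of $G_n$. If $j$ is as in the claim and $s_j$ is the radius of $U_j$, then $c_j-s_jv$ is such a point. Hence $p(G_n)$ is residual in $G_n$.

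*Step 2: two applications of Baire's theorem.* Suppose that $E\subset N(f)$. The closed sets $C_m$ cover $p(G_0)$. So there are $m$ and an open ball $W$ of diameter less than $1/m$ with
$$\emptyset\ne G_0\cap W\subset C_m. \tag{4.1}$$
The claim, applied to $G_0$ and $W$, provides an index, which we call $n$. The open set
$$O=U(c_n;2\rho_n)\setminus B(c_n;r_n)$$
lies in $W$ and misses $B(c_i;r_i)$ for all $i\le n$. It contains $S(c_n;\rho_n)$, so it meets $G_n$.

The set $p(G_n)$ is covered by the countably many sets that Lemma 2.2 gives for $f$ and $-f$. Replacing $f$ by $-f$ if necessary, we find one such set $A$ for $f$, and an open set $W'\subset O$ meeting $G_n$, such that $A\cap G_n\cap W'$ is dense in $G_n\cap W'$.

Apply the claim to $G_n$ and $W'$ to get an index $j$, and put $V=U(c_j;2\rho_j)$. Then $\partial V\subset G_n\cap W'\subset\overline A$. Since $V$ meets $G_n$, it contains a point $x\in A\cap G_n$. By (2.3), there are a unit vector $h$ and numbers $\beta,\delta$ with
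$$f^\ell_c(x;h)<\beta,\qquad R(z,sh)\ge\beta s^2/2\quad\text{for }z\in\partial V,\ 0<s<\delta. \tag{4.2}$$

*Step 3: subspaces inside $G_0$.* Fix $\varepsilon\in(0,1)$. We show that for all small $t>0$ there are a point $x_t$ and a closed subspace $Z$ of finite codimension with
$$\|x_t-x\|\le4\varepsilon t,\qquad x_t+[0,2t]h+Z\subset G_0. \tag{4.3}$$

Call the ball $B(c_i;r_i)$ *large* if $r_i\ge\varepsilon t$, and *small* otherwise. There are finitely many large balls. The radii of the small ones add up to less than $2\varepsilon t$.

The distance from $x$ to $B(c_i;r_i)$ is positive for $i\le n$, because $x\in O$. It is at least $\rho_i-r_i=ir_i$ for $i>n$, because $x\in G_n$. Thus a large ball with $i>\max\{n,6/\varepsilon\}$ is at distance greater than $6t$ from $x$. When $t$ is small, the same holds for the finitely many remaining indices.

Choose $\zeta\in X^*$ and $e\in X$ with $\|\zeta\|=\|e\|=\zeta(e)=1$ and $\zeta(h)=0$. The image under $\zeta$ of the union of the small balls has measure less than $4\varepsilon t$. So for some $\sigma\in[0,4\varepsilon t]$, the hyperplane $\{\zeta=\zeta(x)+\sigma\}$ misses all small balls. Put $x_t=x+\sigma e$.

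The segment $x_t+[0,2t]h$ lies in this hyperplane and in $B(x;6t)$. Hence it can be strictly separated from each large ball by a functional $\zeta_i$. The subspace $Z=\ker\zeta\cap\bigcap_i\ker\zeta_i$ satisfies (4.3).

*Step 4: the contradiction.* Take $t$ so small that also $t<\min\{\delta,\rho_j/2\}$ and $x_t+[0,2t]h\subset V$. Fix $z\in x_t+[0,t]h$ and $0<\tau<s<t$. Let
$$\Omega=(z+Z)\cap U(c_j;5\rho_j/2).$$
By (4.1) and (4.3), we have $\Omega+[0,t]h\subset C_m\cap W$. Therefore the function
$$g_\tau(y)=f(y+sh)-f(y)-\frac s\tau\bigl(f(y+\tau h)-f(y)\bigr)$$
has a Lipschitz derivative on $\Omega$. By (2.2), $|g_\tau(y)-R(y,sh)|\le ms\tau$ there.

Apply Lemma 4.1 to $g_\tau$ on $V\cap(z+Z)$, whose relative boundary lies in $\partial V$. Using (4.2) and letting $\tau\downarrow0$, we obtain
$$R(z,sh)\ge\beta s^2/2\quad\text{for all }z\in x_t+[0,t]h,\ 0<s<t.$$
The function $\lambda\mapsto f(x_t+\lambda h)$ has a Lipschitz derivative on $[0,2t]$. By the last inequality, its second derivative is at least $\beta$ almost everywhere on $[0,t]$. Hence
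$$\langle f'(x_t+th)-f'(x_t),h\rangle\ge\beta t .$$

Now let $\|k-h\|\le\varepsilon$ and $y^*\in\partial f(x+tk)$. For small $t$, inequality (2.1) at the points $x_t+th$ and $x_t$ gives
$$\|y^*-f'(x_t+th)\|\le5m\varepsilon t,\qquad\|f'(x)-f'(x_t)\|\le4m\varepsilon t .$$
Thus $\langle y^*-f'(x),h\rangle\ge(\beta-9m\varepsilon)t$ for all small $t$. Since $\varepsilon$ was arbitrary, $f^\ell_c(x;h)\ge\beta$, which contradicts (4.2). □

This completes the proof of Theorem 1.5.

## 5. Optimization results

We return to the two sufficient conditions. Let $f\colon\mathbb R^n\to\mathbb R$, $f\in\mathcal F(x)$ and $f'(x)=0$. The conditions of Sama and of Bednařík and Pastor are, respectively,
$$D_cf(x;h)\subset(0,\infty)\quad\text{for all }h\ne0, \tag{S}$$
$$f^\ell_P(x;h)>0\quad\text{for all }h\ne0. \tag{P}$$
Condition (S) implies (P), and (P) implies that $x$ is an isolated minimizer of second order [1, Theorem 6]. By [11, Example 3.5], (P) does not imply (S).

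To compare them at arbitrary points, let $T(f)$ be the set of all $x$ with $f\in\mathcal F(x)$ for which there is a polynomial $q$ of degree at most two with $q'(x)=f'(x)$ such that $f-q$ satisfies (P), but not (S), at $x$.

**Theorem 5.1.** *For $E\subset\mathbb R^n$ the following are equivalent.*

(i) *$E$ is σ-porous.*

(ii) *$E\subset T(f)$ for some function $f\colon\mathbb R^n\to\mathbb R$.*

(iii) *$E\subset T(f)$ for some convex $C^{1,1}$ function $f$.*

*Proof.* Clearly (iii) implies (ii). Subtracting $q$ shifts $f^\ell_c(x;h)$ and $f^\ell_P(x;h)$ by the same number. So $T(f)\subset N^-(f)$, and (ii) implies (i) by Theorem 2.3.

Assume (i). Then $E\subset\bigcup_kp(F_k)$ for some nonempty closed sets $F_k$. Construct $f$ as in Theorem 3.2, using an ordinary mollifier in the last step of Lemma 3.1. For $x\in E$, the function $f_2$ from that proof is then $C^\infty$ near $x$, so $f_2''(x;\cdot)$ is a quadratic form. Choose $q$ with
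$$q'(x)=f'(x),\qquad q''(x;h)=f_2''(x;h)-\tfrac32\varepsilon\|h\|^2 .$$
By (3.3), the function $f-q$ satisfies (P) at $x$. By (3.4), it violates (S). Finally, adding a large multiple of $\|\cdot\|^2$ makes $f$ convex and does not change $T(f)$. □

Theorem 2.3 also applies to the necessary conditions. In a separable space, the implication
$$f^u_P(x;h)\ge0\ \Longrightarrow\ D_cf(x;h)\cap[0,\infty)\ne\emptyset$$
of [11, Proposition 3.8] is an equivalence, for all $h$, at every point $x$ with $f\in\mathcal F(x)$ outside a σ-directionally porous set.

The last example shows that separability cannot be omitted from Theorem 2.3.

**Example 5.2.** Let $\Gamma$ be uncountable and $X=\ell_2(\Gamma)$. Put $\varphi(t)=t^2\sin^2(\ln|t|)$ for $t\ne0$ and $\varphi(0)=0$, and let
$$f(x)=\sum_{\gamma\in\Gamma}\varphi(x_\gamma).$$
Since $\varphi'$ is Lipschitz and $\varphi'(0)=0$, we have $f\in C^{1,1}$. Every $x\in X$ has a coordinate $x_\gamma=0$. For the corresponding basis vector $e_\gamma$,
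$$f^\ell_P(x;e_\gamma)=0,\qquad f^\ell_c(x;e_\gamma)=\liminf_{t\downarrow0}\frac{\varphi'(t)}t=1-\sqrt2<0 .$$
Hence $N(f)=X$, which is not σ-directionally porous by Baire's theorem.
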